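# Mixed-Integer Outer-Approximations of the Euclidean Ball below the Ben-Tal–Nemirovski Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest linear extended formulation that approximates the $N$-dimensional Euclidean ball to accuracy $\epsilon$ has size of order $N\log(1/\epsilon)$. Kocuk constructed compact approximations with integer coefficients and, in order to count lattice points, required their auxiliary variables to be integer. We show that integer auxiliary variables change the optimal size. First, we construct a mixed-integer linear outer-approximation of the ball with $O\big(N\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ variables and constraints as $\epsilon\to0$. It uses general integer variables and coefficients with $O(\log^2(N/\epsilon))$ bits. Second, for $N\ge2$ and $\epsilon\le10^{-9}$, we prove that $\Omega\big(N\log(1/\epsilon)/\log\log(N/\epsilon)\big)$ inequalities are necessary, even with arbitrary real coefficients and any number of variables and equations. The two bounds match when, in addition, $\epsilon\le1/N$. As an application, the smallest formulation of the integral vectors in a ball with integral center and large integer radius $R\ge N\ge 2$ has size $\Theta(N\log R/\log\log R)$.

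## 1. Introduction

Ben-Tal and Nemirovski [5] determined how well a small linear program can approximate the second-order cone and its cross-section, the unit ball
$$\mathcal B^N:=\{x\in\mathbb R^N:\|x\|\le1\}.$$
Accuracy $\epsilon$ can be reached with $O(N\log(1/\epsilon))$ variables and inequalities, and no smaller order is possible. Kocuk [13] showed that their construction can be carried out with integer coefficients, and used it to describe the integral vectors in an intersection of balls exactly. To count these vectors with the projection algorithm of Barvinok and Woods [3], he then rescaled the auxiliary variables and required them to be integer [13, Section 5.2].

This last step leaves the setting in which the size is known to be optimal. The lower bound in [5] rests on the fact that a polyhedron with $m$ inequalities has at most $2^m$ faces. In contrast, the number of vertices of an integer hull is not bounded by any function of $m$ (see [2]). We therefore ask whether integer auxiliary variables allow a smaller approximation of the ball, although the ball is convex.

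To the best of our knowledge, earlier work does not answer this question in either direction. The sawtooth formulations of $x^2$ due to Beach, Hildebrand and Huchette [4] have size of order $\log(1/\epsilon)$. Hildebrand, Weismantel and Zenklusen [11] and Cevallos, Weltge and Zenklusen [6] prove lower bounds by converting mixed-integer formulations into linear ones. The conversion in [6] multiplies the size by $(1+k/\epsilon)^{O(k)}$, where $k$ is the number of integer variables, and this loss is too large to detect a logarithmic dependence on $\epsilon$. Irrational coefficients need care as well: they allow the integral vectors of the $d$-dimensional standard simplex to be described by only $O(\log d)$ inequalities [1].

By a *formulation* we mean a finite system of linear equations and non-strict linear inequalities in $x$ and auxiliary variables, in which any of the variables may be required to be integer. It *describes* the set of all $x$ that extend to a solution. Its *size* is the total number of variables, equations and inequalities, including variable bounds. Logarithms are natural, all implied constants are absolute, and we write
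$$\ell(u):=\frac{\log(16+u)}{\log\log(16+u)}\qquad(u\ge0).$$
The function $\ell$ is increasing and satisfies $\ell(2u)\le\ell(u)+1$. We prove three results.

- In Section 2, we construct a formulation of size $O(N\ell(1/\epsilon))$ with integer coefficients that describes a set between $\mathcal B^N$ and $(1+\epsilon)\mathcal B^N$. Its building block describes $y\ge x^2$ exactly for $x\in\{0,\dots,n\}$ and has size $O(\ell(n))$.

- In Section 3, we show that for $N\ge2$ and $\epsilon\le10^{-9}$, every such formulation, even with real coefficients, has $\Omega\big(N\log(1/\epsilon)/\log\log(N/\epsilon)\big)$ inequalities. Hence, for $\epsilon\le\min\{10^{-9},1/N\}$, the optimal size is
$$\Theta\!\left(\frac{N\log(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$

- In Section 4, we apply both results to the integral vectors in balls. For a ball of integer radius $R\ge\max\{N,10^{18}\}$ and $N\ge2$, the size of the formulation in [13] can be reduced by a factor of order $\log\log R$, and by no more.

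These results concern the number of variables and constraints, and we do not claim a computational advantage. We explain in Section 4.2 why the saving is impossible with binary variables only and, for rational data, for the unbounded cone.

## 2. Upper Bound: A Construction with General Integer Variables

Our main result in this section is as follows.

**Proposition 1.** *Let $N\ge1$ and $\epsilon\in(0,1)$. There is a formulation of size $O(N\ell(1/\epsilon))$ that describes a set $S$ with $\mathcal B^N\subseteq S\subseteq(1+\epsilon)\mathcal B^N$. Its coefficients are integers with $O(\log^2(2N/\epsilon))$ bits.*

The idea is to write an integer with $G$ digits in a base of order $G$, and to let all the digits share the same $O(G)$ inequalities. Section 2.1 introduces the shared system. Section 2.2 uses it to square certain integers with distinct digits, and Section 2.3 removes this restriction. We prove Proposition 1 in Section 2.4.

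### 2.1. Preliminary Results: A Moment System

Fix an integer $G\ge3$ and set
$$H:=2G,\qquad b:=32G,\qquad B:=b^G,$$
$$J:=\{4,8,\dots,4G\},\qquad I:=\{1\}\cup\{\pm3,\pm5,\dots,\pm(4G+1)\}.$$
Then $|I|=2H+1$, and the pairs $\{a-1,a+1\}$ with $a\in J\cup(-J)$ partition $I\setminus\{1\}$. For real numbers $p$ and $q$, we write $p\equiv q$ if $p-q\in B\mathbb Z$. In a formulation, such a congruence costs one equation and one integer variable.

For $\alpha,\beta\in\mathbb R^H$, consider the following system in $s\in\mathbb R^I$:
$$
\begin{aligned}
&s\ge0,\qquad \sum_{i\in I}s_i=1,\\
&B^{2h-2}\sum_{i\in I}i^{2h-1}s_i\equiv\alpha_h,\qquad
B^{2h-2}\sum_{i\in I}i^{2h}s_i\equiv\beta_h+B^{-2}\qquad(h=1,\dots,H).
\end{aligned}\tag{1}
$$
It has size $O(G)$. To analyze it, take any sequence $a_1,\dots,a_H$ of even integers with $|a_h|\le4G$, and define $A_0:=0$ and
$$A_h:=\sum_{l\le h}a_l,\qquad F_h:=\sum_{l\le h}(a_l^2+1),\qquad g_h:=\beta_h-2A_h\alpha_h+2A_h^2-F_h.\tag{2}$$
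The sequence $a$ does not appear in (1), so we are free to choose it after seeing a solution.

We use the polynomials
$$P_h(X):=\prod_{l\le h}\big((X-a_l)^2-1\big),\qquad Q_h(X):=(X-a_h)P_{h-1}(X),$$
with $P_0=1$. Every factor of $P_h$ is nonnegative on the odd integers. Such products are familiar from Gale's evenness condition for cyclic polytopes [10]. The roots of $P_h$ have sum $2A_h$ and sum of squares $2F_h$. Therefore
$$P_h=X^{2h}-2A_hX^{2h-1}+(2A_h^2-F_h)X^{2h-2}+\cdots,\qquad Q_h=X^{2h-1}-(A_{h-1}+A_h)X^{2h-2}+\cdots,$$
and all the coefficients are integers.

For $s\in\mathbb R^I$, let $\mu(f):=\sum_{i\in I}s_if(i)$. We call $\mu$ *regular* if $B^d\mu(X^d)\in\mathbb Z$ for $0\le d\le2H$, and $B^d\mu(X^d)\equiv1$ for all even $d$ in this range. In that case $B^{2h-2}\mu(X^d)\equiv0$ for $d\le2h-3$, which gives
$$B^{2h-2}\mu(Q_h)\equiv B^{2h-2}\mu(X^{2h-1})-A_{h-1}-A_h,\tag{3}$$
$$B^{2h-2}\mu(P_h)\equiv B^{2h-2}\mu(X^{2h})-2A_hB^{2h-2}\mu(X^{2h-1})+2A_h^2-F_h.\tag{4}$$

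**Lemma 1.** *Suppose that $\alpha,\beta\in(B^{-1}\mathbb Z)^H$, that (1) is feasible, and that $|g_h|\le B/4$ for all $h$. If $g_1=\dots=g_{h-1}=0$, then $g_h\ge0$.*

*Proof.* Let $s$ solve (1). Then
$$B^{2h-1}\mu(X^{2h-1})\in B\alpha_h+B^2\mathbb Z\subseteq\mathbb Z,\qquad B^{2h}\mu(X^{2h})\in1+B^2\beta_h+B^3\mathbb Z\subseteq1+B\mathbb Z.$$
Hence $\mu$ is regular, and (4) yields $B^{2h-2}\mu(P_h)\equiv g_h+B^{-2}$ for every $h$.

Assume that $\mu(P_{h-1})=B^{2-2h}$, which holds for $h=1$. On $I$ we have $0\le P_h\le(8G+1)^2P_{h-1}$, so
$$0\le B^{2h-2}\mu(P_h)\le(8G+1)^2\le B/4.$$
The two sides of the congruence thus differ by less than $B$, and consequently
$$B^{2h-2}\mu(P_h)=g_h+B^{-2}.$$
The left-hand side is nonnegative and $g_h\in B^{-1}\mathbb Z$, so $g_h\ge0$. If $g_h=0$, then $\mu(P_h)=B^{-2h}$ and the induction continues. ∎

**Lemma 2.** *Suppose that $a_1,\dots,a_H$ lists each element of $J\cup(-J)$ once. Suppose also that for every $h$ we have $g_h=0$ and $\alpha_h=A_{h-1}+A_h+\theta_h$, where $\theta_h\in B^{-1}\mathbb Z$ and $|\theta_h|\le1/2$. Then (1) is feasible.*

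*Proof.* The polynomials $P_0,Q_1,P_1,\dots,Q_H,P_H$ are monic of degrees $0,1,\dots,2H$. Since $|I|=2H+1$, there is a unique $s\in\mathbb R^I$ with
$$\mu(P_h)=B^{-2h}\quad(0\le h\le H),\qquad\mu(Q_h)=\theta_hB^{2-2h}\quad(1\le h\le H).$$
In particular, $\sum_is_i=1$. Each monomial $X^d$ equals the polynomial of degree $d$ in this list plus an integer combination of the earlier ones. As $B^{2h}\mu(P_h)=1$ and $B^{2h-1}\mu(Q_h)\in\mathbb Z$, it follows that $\mu$ is regular. Now (3) gives the first congruence in (1), and (4) together with $g_h=0$ gives the second.

It remains to show that $s\ge0$. Let $I_h:=\{i\in I:P_h(i)>0\}$. Then $I_H=\{1\}$, $I_0=I$, and $I_{h-1}$ is the disjoint union of $I_h$ and $\{a_h-1,a_h+1\}$. First, $s_1=B^{-2H}/P_H(1)>0$.

Assume that $s_i\ge0$ for $i\in I_h$. For $\sigma\in\{-1,1\}$, consider
$$f:=P_{h-1}+\sigma Q_h=\big(1+\sigma(X-a_h)\big)P_{h-1}.$$
This polynomial vanishes on $I\setminus I_{h-1}$ and at $a_h-\sigma$. For $i\in I_h$ we have $|i-a_h|\ge3$, and hence $|f(i)|\le P_h(i)$. Therefore
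$$2P_{h-1}(a_h+\sigma)\,s_{a_h+\sigma}\ge\mu(f)-\mu(P_h)=(1+\sigma\theta_h)B^{2-2h}-B^{-2h}>0.$$
So $s_i\ge0$ on $I_{h-1}$, and downward induction completes the proof. ∎

### 2.2. Squaring Integers with Distinct Digits

For $k=1,\dots,G$, we introduce the variables
$$j_k\in4\mathbb Z\cap[4,4G],\qquad w_k\in\mathbb Z\cap[0,16G^2],\qquad u_k\in B^{-1}\mathbb Z\cap[0,G].\tag{5}$$
Each is a constant multiple of a bounded integer variable. Define the affine expressions
$$t_k:=\sum_{l>k}b^{k-l}j_l\quad(0\le k\le G),$$
$$W_0:=0,\qquad W_{2k-1}:=W_{2k-2}+w_k+1,\qquad W_{2k}:=W_{2k-1}+w_k+1.$$
The intended values are $w_k=j_k^2$ and $u_k=j_kt_k$. We impose
$$x=\sum_{k=1}^Gb^{G-k}j_k,\qquad y=\sum_{k=1}^Gb^{2(G-k)}(w_k+2u_k).\tag{6}$$
Finally, for each $\sigma\in\{-1,1\}$, we impose a separate copy of (1) with
$$\alpha_{2k-1}=j_k+2\sigma t_k,\qquad\beta_{2k-1}=W_{2k-1}+4\sigma u_k,\qquad\alpha_{2k}=j_k,\qquad\beta_{2k}=W_{2k}.\tag{7}$$
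The resulting formulation (5)–(7) has size $O(G)$.

Let $\mathcal D$ be the set of values of $x$ in (6) for which $(j_1,\dots,j_G)$ is a permutation of $J$. Since the digits are smaller than $b$, we have $|\mathcal D|=G!$.

**Lemma 3.** *Every solution of (5)–(7) satisfies $0\le x<B$ and $y\ge x^2$. For every $x\in\mathcal D$, there is a solution with $y=x^2$.*

*Proof.* We have $t_k\in B^{-1}\mathbb Z$ and $0\le t_k\le4G/(b-1)\le1/4$. In particular, $x=Bt_0\in[0,B)$. From $bt_{k-1}=j_k+t_k$ and $t_G=0$, we obtain
$$b^{2(G-k)}t_k^2=\sum_{l>k}b^{2(G-l)}(j_l^2+2j_lt_l)\qquad(0\le k\le G).\tag{8}$$
For $k=0$, the left-hand side is $x^2$.

Choose $a=(j_1,-j_1,\dots,j_G,-j_G)$, so that $A_{2k-1}=j_k$ and $A_{2k}=0$. In terms of the errors $e_k:=w_k-j_k^2$ and $f_k:=u_k-j_kt_k$, equations (2) and (7) give
$$g_{2k-1}=2\sum_{l<k}e_l+e_k+4\sigma f_k,\qquad g_{2k}=2\sum_{l\le k}e_l.$$
Thus $|g_h|\le32G^3+4G\le B/4$, and Lemma 1 applies to both copies of (1).

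If all the errors vanish, then $y=x^2$ by (8). Otherwise, let $k$ be the first index with $(e_k,f_k)\ne(0,0)$. Lemma 1, used for both signs, gives $e_k\ge4|f_k|$. Hence $e_k$ is a positive integer, and $e_k+2f_k\ge e_k/2\ge1/2$. The terms of $y$ with index greater than $k$ are nonnegative, so (8) implies
$$y-x^2\ge b^{2(G-k)}\big(e_k+2f_k-t_k^2\big)>0.$$

For the second assertion, take $w_k=j_k^2$ and $u_k=j_kt_k$. These values satisfy (5) and give $g=0$. Lemma 2 applies with $\theta_{2k-1}=2\sigma t_k$ and $\theta_{2k}=0$. ∎

### 2.3. Squaring All Integers

The set $\mathcal D$ has density $2^{-O(G)}$ in $\{0,\dots,B-1\}$, so $O(G)$ binary variables suffice to translate any integer in this range into it. The covering argument below is standard (compare [8]).

**Proposition 2.** *For every integer $n\ge0$, the set*
$$\mathcal E_n:=\{(x,y)\in\mathbb Z\times\mathbb R:\ 0\le x\le n,\ y\ge x^2\}$$
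*has a formulation of size $O(\ell(n))$ whose coefficients are integers with $O(\log^2(n+2))$ bits.*

*Proof.* Choose the smallest $G\ge3$ with $B=(32G)^G>n$. Then $G=O(\ell(n))$.

Suppose that a set $Y\subseteq\mathbb Z/B\mathbb Z$ misses a fraction $\gamma$ of the residues. Then $Y\cup(Y+\xi)$ misses a fraction $\gamma^2$ on average over $\xi$. Start with $\mathcal D$, whose density is $G!/B\ge(32e)^{-G}$, and choose the best $\xi$ in each of $q$ rounds. The missing fraction is then at most $\exp(-2^q(32e)^{-G})$, which is less than $1/B$ for some $q=O(G)$.

We thus obtain $\xi_1,\dots,\xi_q\in\{0,\dots,B-1\}$ such that every residue is an element of $\mathcal D$ plus a subset sum of the $\xi_i$. Put $\xi_{q+1}=\dots=\xi_{2q}:=-B$. Every $x\in\{0,\dots,B-1\}$ can then be written as
$$x=x'+\sum_{i=1}^{2q}\xi_i\lambda_i,\qquad\lambda\in\{0,1\}^{2q},\tag{9}$$
with $x'\in\mathcal D$.

Our formulation consists of (5)–(7) for a pair $(x',y')$, condition (9), the bounds $0\le x\le n$, and
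$$y\ge y'+\sum_{i=1}^{2q}\xi_ip_i,\qquad0\le p_i\le2B\lambda_i,\qquad0\le x+x'-p_i\le2B(1-\lambda_i).$$
The last two groups are the usual linearization of $p_i=\lambda_i(x+x')$ [14]. Hence $\sum_i\xi_ip_i=x^2-x'^2$, and Lemma 3 shows that the formulation describes $\mathcal E_n$. After clearing denominators, the coefficients have $O(G\log B)=O(\log^2(n+2))$ bits. ∎

### 2.4. Outer-Approximation of $\mathcal B^N$

Applying Proposition 2 to each coordinate would give size $O(N\ell(N/\epsilon))$. To remove the dependence on $N$ inside $\ell$, we use the fact that only a few coordinates can be large.

We need the following result on superconcentrators [15, 17]. For every $N$, there is an acyclic digraph with $N$ inputs, $N$ outputs and $O(N)$ nodes and arcs, in which any $k$ inputs and any $k$ outputs are joined by $k$ node-disjoint paths. We may assume that the inputs are sources and the outputs are sinks.

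**Lemma 4.** *For integers $N,M\ge1$, the set*
$$\mathcal Z(N,M):=\{(z,y)\in\mathbb Z_+^N\times\mathbb R:\ \|z\|^2\le y\le M\}$$
*has a formulation of size $O(N\ell(M/N))$ whose coefficients are integers with $O(\log^2(M+2))$ bits.*

*Proof.* For $N=1$, this follows from Proposition 2. For $N\ge2$, let $N':=\lfloor N/2\rfloor$ and $n:=\lfloor\sqrt{2M/N}\rfloor$. We impose the following conditions.

1. We have $z=z'+z''$ with $z',z''\in\mathbb Z_+^N$. For each $i$, a binary variable $\lambda_i$ satisfies $z_i'\le M(1-\lambda_i)$ and $z_i''\le M\lambda_i$.
2. We have $(z_i',y_i)\in\mathcal E_n$ for each $i$.
3. A nonnegative flow in the superconcentrator has supply $z_i''$ at input $i$ and is absorbed at the first $N'$ outputs, in amounts $\hat z_1,\dots,\hat z_{N'}$. The flow on each arc is at most $M$ times a binary variable, and these variables sum to at most one over the arcs leaving any node.
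4. We have $(\hat z,\hat y)\in\mathcal Z(N',M)$, formulated recursively, and $\sum_iy_i+\hat y\le y\le M$.

In any solution, each supply travels undivided to one output. Merging nonnegative supplies cannot decrease their sum of squares, so $\|z''\|\le\|\hat z\|$. Thus $\|z\|^2=\|z'\|^2+\|z''\|^2\le y$.

Conversely, let $(z,y)\in\mathcal Z(N,M)$. Fewer than $N/2$ coordinates of $z$ exceed $n$. Place these in $z''$ and route them along disjoint paths. With $y_i=z_i'^2$ and $\hat y=\|\hat z\|^2$, all the conditions hold.

At depth $k$ of the recursion, the dimension lies between $N/2^{k+1}$ and $N/2^k$. The total size is therefore at most a constant times
$$\sum_{k\ge0}2^{-k}N\,\ell(2^{k+2}M/N)\le\sum_{k\ge0}2^{-k}N\big(\ell(M/N)+k+2\big)=O(N\ell(M/N)).\qquad∎$$

*Proof of Proposition 1.* Let $n:=\lceil\sqrt N/\epsilon\rceil$ and $M:=\lfloor(n+\sqrt N)^2\rfloor$. We impose $-z\le nx\le z$ and $(z,y)\in\mathcal Z(N,M)$.

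If $\|x\|\le1$, then $z_i=\lceil n|x_i|\rceil$ is feasible. Conversely, every solution satisfies $\|x\|\le(n+\sqrt N)/n\le1+\epsilon$. Since $M/N\le(2+1/\epsilon)^2$, Lemma 4 gives the stated bounds. ∎

## 3. Lower Bound: Arbitrary Coefficients and Any Number of Variables

In this section, we show how much can be saved at most. The result requires only that the described set comes close to the unit sphere in every direction.

**Proposition 3.** *Let $N\ge2$ and $0<\epsilon\le10^{-9}$. Suppose that a formulation with real coefficients and $m$ inequalities describes a set $S\subseteq\mathcal B^N$, and that for every unit vector $c$ there is $x\in S$ with $c^Tx\ge1-\epsilon$. Then*
$$m=\Omega\!\left(\frac{N\log(1/\epsilon)}{\log\log(N/\epsilon)}\right).$$

After division by $1+\epsilon$, this covers every $S$ with $\mathcal B^N\subseteq\operatorname{conv}(S)\subseteq(1+\epsilon)\mathcal B^N$.

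The proof approaches a point of the sphere in $K=\Theta(\log(1/\epsilon))$ steps. At each step, we pass to an affine subspace on which the continuous relaxation is locally accurate. A vertex of that relaxation then locates the point more precisely. These vertices can be chosen with *nested* supports, so that an inequality contributes about $\log K$ bits over all steps together, rather than $K$ bits. We construct the subspaces in Section 3.1 and give the proof in Section 3.2. Notation is local to this section.

### 3.1. Preliminary Results

For a full-rank lattice $\Lambda\subseteq\mathbb R^n$ and a convex body $D\subseteq\mathbb R^n$, the covering radius is
$$\rho(\Lambda,D):=\min\{r\ge0:\Lambda+rD=\mathbb R^n\}.$$
We use the subspace flatness theorem of Reis and Rothvoss, which strengthens a result of Kannan and Lovász [12].

**Fact 1** ([16, Theorem 3]). *There is an absolute constant $C\ge4$ with the following property. For all such $\Lambda$ and $D$, there is an orthogonal projection $\Pi$ of some rank $d\ge1$ such that $\Pi\Lambda$ is a lattice and*
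$$\rho(\Lambda,D)\le C\log^3(2n)\left(\frac{\det\Pi\Lambda}{\operatorname{vol}_d\Pi D}\right)^{1/d}.$$

A *mixed lattice* $\Gamma$ is a translate of a closed subgroup of a Euclidean space. Every such subgroup has the form $E\oplus\Lambda$, where $E$ is a linear subspace and $\Lambda$ is a lattice orthogonal to $E$. A *flat* is the affine hull of a nonempty subset of $\Gamma$. If $V$ is a flat, then $\Gamma\cap V$ is a mixed lattice with affine hull $V$.

Given $\delta\in(0,1)$ and a set $U$, we call a flat $V$ *fine for $U$* if
$$\big((1-\delta)p+\delta(U\cap V)\big)\cap\Gamma\ne\emptyset\qquad\text{for every }p\in V.$$

The next lemma is a variant of the decomposition in [6, Theorem 10]. It branches on subspaces instead of hyperplanes, using the lattice point count from Dadush's integer programming algorithm [7].

**Lemma 5.** *Let $n\ge1$ and $T:=(1+1/\delta)\,C\log^3(2n)$. Let $V$ be a flat of dimension at most $n$, and let $U\subseteq V$ be bounded, convex and open in $V$. Then there is a finite family $\mathcal F$ of flats in $V$, each fine for $U$, that covers $U\cap\Gamma$ and satisfies*
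$$\sum_{V'\in\mathcal F}T^{\dim V'}\le T^{\dim V}.\tag{10}$$

*Proof.* We use induction on $\dim V$. If $U\cap\Gamma=\emptyset$, take $\mathcal F=\emptyset$. If $V$ is fine for $U$, take $\mathcal F=\{V\}$. One of these cases applies whenever $V\subseteq\Gamma$, and in particular when $\dim V=0$.

Otherwise, translate so that $\Gamma\cap V=E\oplus\Lambda$, where $\Lambda\ne\{0\}$. Let $D$ be the closure of the projection of $U$ onto $\operatorname{span}\Lambda$, and let $\rho:=\rho(\Lambda,D)$. The projection of $U$ is the interior of $D$. If $\rho<\delta$, then every translate of $\delta\operatorname{int}D$ contains a translate of $\rho D$ and hence meets $\Lambda$, so $V$ would be fine. Thus $\rho\ge\delta$.

Take $\Pi$ and $d$ from Fact 1. The set $\rho\,\Pi D$ contains a measurable fundamental domain of $\Pi\Lambda$. Its translates by the points of $\Pi\Lambda\cap\Pi D$ are disjoint and lie in $(1+\rho)\Pi D$. Hence
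$$|\Pi\Lambda\cap\Pi D|\le(1+\rho)^d\,\frac{\operatorname{vol}_d\Pi D}{\det\Pi\Lambda}\le\big((1+1/\rho)\,C\log^3(2n)\big)^d\le T^d.$$
It follows that $U\cap\Gamma$ is covered by at most $T^d$ flats of dimension at most $\dim V-d$. Applying the induction hypothesis to each of them proves (10). ∎

### 3.2. Proof of Proposition 3

Set $r_k:=10^{-4k}$ and $\delta:=10^{-8}/125$. Let $K$ be the largest integer with $r_K^2\ge4\epsilon$. Then $K\ge1$ and $K=\Theta(\log(1/\epsilon))$.

For $0\le k\le K$, let $\mathcal N_k$ be a maximal set of unit vectors with pairwise distances at least $r_k$. The points of the sphere within distance $r\le1$ of a given unit vector have normalized measure at most $r^{N-1}$. Therefore
$$|\mathcal N_K|\ge r_K^{-(N-1)}\ge100^{NK}.\tag{11}$$

**Step 1: Reduction to a polytope of dimension at most $m+1$.** For each $c\in\mathcal N_K$, fix a solution with $c^Tx\ge1-\epsilon$. There is a subset $\mathcal C\subseteq\mathcal N_K$ with $|\mathcal C|\ge2^{-m}|\mathcal N_K|$ whose solutions all have the same tight inequalities. Turn these inequalities into equations. Then add one inequality that bounds the sum of the remaining slacks by a sufficiently large constant. The new formulation has $n\le m+1$ inequalities and describes a subset of $S$. The solutions chosen for $\mathcal C$ satisfy all its inequalities strictly.

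Consider all points that satisfy the equations and integrality conditions, but not necessarily the inequalities. Map each to $(x,s)\in\mathbb R^N\times\mathbb R^n$, where $s$ is its slack vector. The closure $\Gamma$ of the image is a mixed lattice. Let $V_0$ be its affine hull, and write $p=(x(p),s(p))$ for $p\in V_0$. Let $w(c)\in\Gamma$ be the image of the solution chosen for $c\in\mathcal C$.

A point of $\Gamma$ whose slacks are all positive is a limit of images of solutions. Hence
$$p\in\Gamma,\ s(p)>0\quad\Longrightarrow\quad\|x(p)\|\le1.\tag{12}$$

We claim that $p\mapsto s(p)$ is injective on $V_0$. Let $v$ be a direction of $V_0$ with zero slack component, and fix $c\in\mathcal C$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $k$ for which $w(c)+kv$ is arbitrarily close to $\Gamma$. The nearby points of $\Gamma$ have positive slacks, so (12) forces $v=0$.

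Thus $\dim V_0\le n$. Since the sum of all $n$ slacks is constant on $V_0$, the set
$$P:=\{p\in V_0:s(p)\ge0\}$$
is a polytope.

**Step 2: A chain of flats for each direction.** For $0\le k<K$ and $e\in\mathcal N_k$, define
$$U_k(e):=\{p\in V_0:\ s(p)>0,\ e^Tx(p)>1-3r_k^2,\ \|x(p)-e\|<3r_k\}.$$
This set is bounded, convex and open in $V_0$. For every flat $V$, fix a family $\mathcal F_k(V,e)$ given by Lemma 5 for $U_k(e)\cap V$.

Let $c\in\mathcal C$, and let $c_k$ be a nearest point of $\mathcal N_k$. Then $\|c-c_k\|\le r_k$ and $c_K=c$. The point $\bar x:=x(w(c))$ satisfies $\|\bar x-c\|\le\sqrt{2\epsilon}<r_K$, and
$$1-c_k^T\bar x=(1-c^T\bar x)+\tfrac12\|c-c_k\|^2+(c-c_k)^T(\bar x-c)<3r_k^2.$$
Hence $w(c)\in U_k(c_k)$ for all $k<K$. We can therefore choose flats
$$V_0\supseteq V_1\supseteq\dots\supseteq V_K\ni w(c),\qquad V_{k+1}\in\mathcal F_k(V_k,c_k).$$

**Fact 2.** *Let $0\le k<K$. If $p\in P\cap V_{k+1}$ and $c^Tx(p)\ge1-\epsilon$, then $\|x(p)-c\|<r_{k+1}$.*

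*Proof.* Suppose not. After moving $p$ towards $w(c)$, we may assume that $\|x(p)-c\|=r_{k+1}$. Then
$$\|x(p)\|^2=r_{k+1}^2+2c^Tx(p)-1\ge1+r_{k+1}^2/2.$$
Since $V_{k+1}$ is fine, there is $u\in U_k(c_k)$ such that $z:=(1-\delta)p+\delta u\in\Gamma$. We have $s(z)>0$,
$$\|x(u)\|^2\ge2c_k^Tx(u)-1>1-6r_k^2,\qquad\|x(p)-x(u)\|\le r_{k+1}+r_k+3r_k\le5r_k.$$
It follows that
$$
\begin{aligned}
\|x(z)\|^2&=(1-\delta)\|x(p)\|^2+\delta\|x(u)\|^2-\delta(1-\delta)\|x(p)-x(u)\|^2\\
&\ge1+r_{k+1}^2/4-31\delta r_k^2>1,
\end{aligned}
$$
which contradicts (12). ∎

**Step 3: Vertices with nested supports.** We now work backwards from $v_{K+1}:=w(c)$. For $k=K,\dots,1$, consider the face of $P\cap V_k$ on which every slack that vanishes at $v_{k+1}$ is zero. This face contains $v_{k+1}$. Let $v_k$ be a vertex of it that maximizes $c^Tx$, and let $Z_k$ be the support of $s(v_k)$. Then
$$Z_1\subseteq Z_2\subseteq\dots\subseteq Z_K\subseteq\{1,\dots,n\}\tag{13}$$
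and $c^Tx(v_k)\ge1-\epsilon$ for every $k$. Fact 2 gives
$$\|x(v_k)-c_k\|<2r_k\qquad(1\le k\le K).\tag{14}$$

A vertex of $P\cap V_k$ is determined by its tight inequalities, so $V_k$ and $Z_k$ determine $v_k$. By (14) and a volume comparison, they leave at most $5^N$ possibilities for $c_k$.

**Step 4: Counting.** There are $(K+1)^n$ chains of the form (13), since a chain is specified by the step, if any, at which each index enters. Fix one chain, and consider the directions $c\in\mathcal C$ that produce it. Let $\Phi_k$ be the sum of $T^{\dim V_k}$ over the distinct sequences
$$(c_0,V_1,c_1,\dots,V_k,c_k)$$
that arise from these directions.

We have $\Phi_0\le|\mathcal N_0|\,T^n\le3^NT^n$. To extend a sequence, we choose $V_{k+1}\in\mathcal F_k(V_k,c_k)$ and then one of at most $5^N$ points $c_{k+1}$. By (10), $\Phi_{k+1}\le5^N\Phi_k$. Since $c_K=c$ and $T\ge1$, the number of directions with the given chain is at most $\Phi_K\le25^{NK}T^n$.

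Summing over all chains and using (11), we obtain
$$2^{-m}100^{NK}\le|\mathcal C|\le(K+1)^n\,25^{NK}\,T^n.$$
Consequently,
$$NK\log4\le(m+1)\log\big(2(K+1)T\big),\qquad\text{where }T=O(\log^3(2m+2)).\tag{15}$$

Note that $m\ge1$, since otherwise $S$ would be a bounded translate of a group, that is, a single point. If $m\ge NK$, there is nothing to prove. Otherwise, $\log(2(K+1)T)=O(\log\log(N/\epsilon))$, and (15) gives the result. ∎

## 4. Applications

We return to the set that motivated our question in Section 4.1, and discuss the scope of the results in Section 4.2.

### 4.1. Describing the Integral Vectors in an Intersection of Balls

As in [13, Section 5], consider
$$\mathcal S:=\{x\in\mathbb R^N:\ \|x-u_i\|\le R_i,\ i=1,\dots,q\},$$
where the centers $u_i$ are integral and the radii $R_i$ are positive integers. Let $R:=\min_iR_i$. For a single ball with $R\ge N$, the description of $\mathcal S\cap\mathbb Z^N$ in [13] has size of order $N\log R$.

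**Proposition 4.**

1. *The set $\mathcal S\cap\mathbb Z^N$ is the projection of the set of integral vectors of a rational polytope with $q+O(N\ell(R^2/N))$ variables and constraints. In particular, $q+O(N)$ suffice if $R\le\sqrt N$.*
2. *If $q=1$, $N\ge2$ and $R\ge\max\{N,10^{18}\}$, then the smallest size of a formulation of $\mathcal S\cap\mathbb Z^N$ is $\Theta(N\log R/\log\log R)$. The same holds for the smallest number of inequalities.*

*Proof.* We may assume that $R_1=R$ and $u_1=0$. By Lemma 4, the conditions
$$x\in\mathbb Z^N,\qquad-z\le x\le z,\qquad(z,y)\in\mathcal Z(N,R^2),\qquad y-2u_i^Tx+\|u_i\|^2\le R_i^2\quad(i=1,\dots,q)$$
give a formulation of $\mathcal S\cap\mathbb Z^N$ of the stated size. Choose one rational solution for each point of this finite set. Rescale the continuous variables by a common denominator of these solutions, require them to be integer, and add a box containing the chosen solutions. This proves the first assertion.

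For the second, let $c$ be a unit vector, and round the coordinates of $Rc$ towards zero. The resulting point $x\in\mathcal S\cap\mathbb Z^N$ satisfies
$$c^Tx\ge R-\sqrt N\ge R(1-R^{-1/2}).$$
Proposition 3, applied to $R^{-1}(\mathcal S\cap\mathbb Z^N)$ with $\epsilon=R^{-1/2}$, gives the lower bound. ∎

Two copies of $\mathcal E_n$ and a constant number of further constraints describe the integral vectors in a disc of radius $n$. Hence the order of the size in Proposition 2 is optimal as well.

### 4.2. Discussion and Future Work

The saving requires general integer variables. Suppose that a formulation as in Proposition 3 has $k$ integer variables, all binary. Then $S$ is a union of at most $2^k$ polytopes, each with at most $2^m$ vertices. Every unit vector is within distance $\sqrt{2\epsilon}$ of one of these vertices, so $m+k=\Omega(N\log(1/\epsilon))$. This is the face-counting argument of [5] (see also [9]).

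The saving also depends on boundedness. Suppose that a rational formulation describes a set between the cones $\{(x,t):\|x\|\le t\}$ and $\{(x,t):\|x\|\le(1+\epsilon)t\}$. The recession cone of its continuous relaxation projects onto a set that contains the first cone. This recession cone is generated by integral vectors, and positive integer multiples of these can be added to any solution. Its projection therefore lies in the second cone. We obtain a polyhedral approximation with no more inequalities, to which the lower bound of [5] applies.

Three questions remain open. First, our bounds differ by a factor of order $\log\log(N/\epsilon)/\log\log(1/\epsilon)$. This factor is bounded for $\epsilon\le1/N$, but it grows with $N$ when $\epsilon$ is fixed. Second, the coefficients in [13] are of order $1/\epsilon$ in fixed dimension, whereas our bound on them is quasi-polynomial in $1/\epsilon$. We do not know whether the size in Proposition 1 can be reached with polynomially bounded coefficients. Third, the shifts in (9) come from an averaging argument, and it would be useful to have them in closed form.
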